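\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{The Home Range of a Long Chase in the\\ Search and Pursuit Game with Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steve Alpern and Viciano Lee proposed a search and pursuit game in which
predator and prey learn the capture probabilities of the hiding locations
from the prey's escapes. We ask how much of the habitat a long chase visits
under optimal play. We allow $n$ locations and unlimited rounds, with one
inspection per round. The capture probabilities are drawn independently from
a nondegenerate prior giving positive weight to $(0,1)$, with mean $\bar p$
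and least possible value $p_*$. If $p_*>0$, a chase conditioned to be long is
confined, apart from its last few rounds, to
$\min\{n,\,1+np_*/(\bar p-p_*)\}$ locations, rounded up or down. If $p_*=0$,
the chase can last forever exactly when the prior has an atom at zero and
$1/p$ is integrable over the rest of it. Otherwise a long chase takes place
at a single location, with conditional probability tending to one.
\end{abstract}

\section{Introduction}

A predator has to find its prey and then has to catch it. Gal and Casas
(2014) put both tasks into one game. A hider (the prey) picks one of finitely
many locations, and a searcher (the predator) who looks there catches him
with a probability that depends on the location. Alpern and Lee (2018)
supposed that neither player knows these capture probabilities. If the hider
is found but escapes, there is another round, and both players now regard the
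scene of the escape as safer. For two locations and two rounds, they showed
that both players should return there with probability above one half.

Escapes are the only source of information in this model, so the players
learn a great deal only in a long chase. We ask where such a chase takes
place. Does it range over the whole habitat, or does the tendency to return
tie it to one location? We show that the answer often lies in between, and is
given by a simple formula.

We take $n\ge2$ locations, one inspection per round, and no limit on the
number of rounds. The capture probabilities are independent draws from a
prior $F$ which is not a point mass and gives positive weight to $(0,1)$. Let
$\bar p$ be the mean of $F$ and $p_*$ the least point of its support, and put
\begin{equation}\label{rho}
\theta=\frac{p_*}{\bar p-p_*},\qquad \rho=1+\theta n,\qquad r=\min\{n,\rho\}.
\end{equation}
Both players use their optimal strategies, which are unique, and we condition
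on there being at least $T$ escapes.

The first case is $p_*>0$. Long chases are then exponentially rare, and in
every round each player chooses every location with probability at least
$p_*/n$. Nevertheless, Theorem \ref{range} shows that a long chase keeps,
until its last few rounds, to a \emph{home range} of $\lfloor r\rfloor$ or
$\lceil r\rceil$ locations. This holds for every $n$, and the prior enters
the formula only through $\bar p$ and $p_*$. If $\bar p\le2p_*$ the whole
habitat is used. If $\bar p>2p_*$, only a fraction of about $\theta$ of a
large habitat is used, so the players' knowledge stays incomplete however
long the chase.

The second case is $p_*=0$, where (\ref{rho}) gives $r=1$. Theorem
\ref{single} gives a necessary and sufficient condition for the chase to be
endless with positive probability. An endless chase almost surely settles at
one location. When the condition fails, a long chase is very likely to be at
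one location from its first round. We also find how the probability of a long
chase decays for a class of priors that includes all beta distributions.

\section{Literature Review}

The repeated game with known capture probabilities is due to Gal, Alpern and
Casas (2015). Nothing changes between its rounds. With one inspection and
capture probabilities in $(0,1)$, the locations of the escapes in a long
chase are therefore independent, and each location has a positive share.
Confinement is thus an effect of learning.

The closest work to ours is the two-round normal form solution of Alpern and
Lee (2018), together with the dynamic treatment of learning by Alpern, Gal,
Lee and Casas (2019). These papers concern the value and the optimal
strategies. The recursion of Section 3 is a routine extension of their
approach, and we claim no novelty for it. To our knowledge, the range and
duration of a long chase in the learning game have not been studied.

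Rothschild (1974) showed that an optimal bandit player may settle on one arm
and never learn about the other. When $p_*>0$ our mechanism is different,
since neither strategy ever abandons a location. It is nearer to the
confinement of a particle conditioned to survive among traps, which goes back
to Donsker and Varadhan (1975).

The optimal strategies are reinforced processes, and localization of such
processes is surveyed by Tarr\`es (2011). In particular, Rubin's theorem (see
Davis (1990)) says that an urn eventually draws a single colour exactly when
its reciprocal reinforcement weights are summable. Our criterion for an
endless chase is in the same spirit. Rubin's theorem does not apply to it,
because the weight of a location here depends on the entire future game.

\section{Learning Game with Unlimited Rounds}

Nature draws capture probabilities $P_1,\dots,P_n$ independently from $F$ and
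reveals them to neither player. Throughout, $n\ge2$, $F$ is not a point mass,
and $F((0,1))>0$. In each round both players choose a location. If the
choices differ, the game ends with payoff $0$. If both choose $i$, then with
probability $P_i$ the hider is captured and the payoff is $1$; otherwise he
escapes and a new round begins. An endless sequence of escapes has payoff
$0$. The searcher maximizes.

Since play continues only while the choices agree, a pure strategy is just an
infinite sequence of locations. For $P$ distributed as $F$, let
\[
m_k=E(1-P)^k,\qquad q_k=m_{k+1}/m_k,\qquad p_k=1-q_k .
\]
By Bayes' rule, $p_k$ is the perceived capture probability at a location that
has seen $k$ escapes. We have $0<p_k<1$, and the Cauchy--Schwarz inequality
gives
\[
\bar p=p_0>p_1\ge p_2\ge\cdots .
\]
Also $\lim q_k=\lim m_k^{1/k}=1-p_*$, which we denote by $q_*$.

The \emph{state} $s=(s_1,\dots,s_n)$ counts the escapes at each location, and
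$e_i$ denotes the $i$th unit vector. When $p_*>0$ we also allow infinite
coordinates, with $p_\infty=p_*$ and $\infty+1=\infty$. A diagonal matrix
game with positive entries $a_i$ has value $H(a)=1/\sum_i(1/a_i)$. This leads
to the equations
\begin{equation}\label{rec}
V(s)=H\big(a_1(s),\dots,a_n(s)\big),\qquad a_i(s)=p_{s_i}+q_{s_i}V(s+e_i).
\end{equation}
Set $V^0=0$, and obtain $V^{T+1}$ by putting $V^T$ into the right-hand side.

\begin{lemma}\label{mono}
The functions $V^T$ increase to a symmetric solution $V$ of (\ref{rec}) with
$0<V\le1/n$. We have $V(s+e_i)\le V(s)$, strictly if $s_i=0$. If $p_*>0$,
then $V$ is continuous on the compact space $\{0,1,\dots,\infty\}^n$.
\end{lemma}

\begin{proof}
The function $H$ is symmetric and strictly increasing, and
$H(1,\dots,1)=1/n$. Writing $a_i(s)=1-q_{s_i}(1-V(s+e_i))$, we see by
induction that $V^T$ is nondecreasing in $T$ and nonincreasing in $s$. In the
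limit, $a_j(s+e_i)\le a_j(s)$ for all $j$. This is strict for $j=i$ if
$s_i=0$, because $q_1>q_0$.

The partial derivatives $(H/a_i)^2$ of $H$ have sum at most $1$, so
$\sup|V^{T+1}-V^T|\le q_*^T$. If $p_*>0$, then $V$ is a uniform limit of
continuous functions.
\end{proof}

\begin{proposition}\label{opt}
The game starting from a finite state $s$ has value $V(s)$. Each player has a
unique optimal strategy, which in every state $s$ chooses location $i$ with
probability $x_i(s)=V(s)/a_i(s)$.
\end{proposition}

\begin{proof}
Let one player use $x$ and the other a fixed sequence, whose first $T$ terms
lead from $s$ to $s'$. Iterating the identity $V=x_ia_i$ along the sequence
gives
\[
V(s)=\Pr(\text{capture within $T$ rounds})
+\Pr(\text{at least $T$ escapes})\,V(s').
\]
Choose $i$ with $s'_i\ge T/n$. The last probability is at most
$m_{s'_i}/m_{s_i}$. Since $H(a)\le a_i$, induction gives
$V^L(s')\le1-m_{s'_i+L}/m_{s'_i}$. Hence the last term is at most
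$(m_{s'_i}-\lim_k m_k)/m_{s_i}$, which tends to $0$ as $T\to\infty$. So $x$
yields exactly $V(s)$ against every strategy, for either player.

Now let an optimal search strategy begin at $i$ with probability $x'_i$. A
hider who goes to $i$ and then follows $x$ concedes $x'_ia_i(s)$. Thus
$x'_i\ge x_i(s)$ for all $i$, and so $x'=x(s)$. The continuation after an
escape at $i$ must then guarantee $V(s+e_i)$, and uniqueness follows by
induction on the round. For the hider, reverse the inequalities.
\end{proof}

From now on both players use $x$. The \emph{chase} is the Markov chain which
starts at $0$, steps from $s$ to $s+e_i$ with probability
\begin{equation}\label{w}
w_i(s)=x_i(s)^2q_{s_i},
\end{equation}
and otherwise stops. Let $\tau\le\infty$ be the number of escapes. We write
$Z_T=\Pr(\tau\ge T)$, and $\Pr_T$ for probability conditional on $\tau\ge T$.
The number of different locations among the first $t$ escapes is $N_t$.

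\section{Game Where Capture Probabilities are Bounded Away from Zero}

In this section $p_*>0$. We put $b=p_*/\bar p$ and $d=1-b$, so that
$\theta=b/d$ and $d\rho=d+nb$.

\subsection{The game with $j$ familiar locations}

Consider a state with $j\ge1$ infinite coordinates (\emph{familiar}
locations) and $n-j$ zero coordinates (\emph{fresh} locations). Call its
value $v_j$. Each familiar location is chosen with probability $1/u_j$, where
\[
u_j=q_*+p_*/v_j,\qquad u_j\ge j,\qquad u_n=n .
\]
The probability of another escape at a familiar location is therefore
\[
\lambda_j=q_*\,j/u_j^2<1 .
\]
Let $\lambda=\max_j\lambda_j$, and let $J$ be the set of maximizing $j$.

Two effects compete here. With few familiar locations, the players often go
elsewhere. With many, they seldom choose the same one. Although $v_j$ depends
on the whole prior, the best compromise can be located almost exactly.

\begin{proposition}\label{size}
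Suppose $p_*>0$. Then $\lambda_j=q_*/z_j^2$, where $z_j\ge1$ satisfies
\begin{equation}\label{Phi}
z_j+\frac d{z_j}=d\,\Phi_j,\qquad \Phi_j=\frac{j+\rho+\zeta_j}{\sqrt j},
\end{equation}
with $0\le\zeta_j\le\theta/(4j)$ and $\zeta_n=0$. Moreover,
$J\subseteq\{\lfloor r\rfloor,\lceil r\rceil\}$.
\end{proposition}

\begin{proof}
For $j<n$, let $v'_j$ be the value after one escape at a fresh location.
Lemma \ref{mono} gives $v_{j+1}\le v'_j<v_j$. Put
$\eta_j=q_0(1-v'_j/v_j)\in[0,1]$. The probability of choosing a given fresh
location has reciprocal
\[
\frac{\bar p+q_0v'_j}{v_j}=\frac{u_j-q_*}{b}+q_0-\eta_j
=\frac{u_j-d-b\eta_j}{b}.
\]
The probabilities sum to one, so $(u_j-j)(u_j-d-b\eta_j)=(n-j)bu_j$.
Expanding and dividing by $u_j$ gives
\begin{equation}\label{key}
u_j+\frac{dj}{u_j}=d(j+\rho+\zeta_j),\qquad
\zeta_j=\theta\eta_j\Big(1-\frac j{u_j}\Big)\in[0,\theta].
\end{equation}
The first equation also holds for $j=n$, with $\zeta_n=0$. Setting
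$z_j=u_j/\sqrt j$ gives (\ref{Phi}).

We next improve the bound on $\zeta_j$ for $j<n$. Write $u=u_j$ and
$U=u_{j+1}$, so that $U\ge u\ge j$. Subtracting consecutive cases of
(\ref{key}),
\[
(U-u)\Big(1-\frac{dj}{uU}\Big)+\frac dU=d(1+\zeta_{j+1}-\zeta_j)
\le d(1+\theta)=1 .
\]
Thus $(U-u)(1-d/U)\le1-d/U$, and so $U\le u+1$. It follows that
\[
\eta_j\le1-\frac{v_{j+1}}{v_j}=1-\frac{u-q_*}{U-q_*}\le\frac1{u+p_*}<\frac1u,
\]
and hence
\[
\zeta_j\le\frac\theta j\cdot\frac ju\Big(1-\frac ju\Big)\le\frac\theta{4j}.
\]

Since $z+d/z$ is strictly increasing for $z\ge1$, the set $J$ consists of the
minimizers of $\Phi_j$. Let $\phi(t)=\sqrt t+\rho/\sqrt t$. This function is
strictly decreasing up to $\rho$ and strictly increasing afterwards, and
\[
\phi(j)\le\Phi_j\le\phi(j)+\frac{\theta}{4j^{3/2}},\qquad \Phi_n=\phi(n).
\]
If $\rho\ge n$, we conclude that $J=\{n\}$. Suppose then that $\rho<n$, so
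that $\theta<1$.

If $i=\lfloor\rho\rfloor\ge2$, then
\begin{align*}
\phi(i-1)-\phi(i)&=(\sqrt i-\sqrt{i-1})\Big(\frac{\rho}{\sqrt{i(i-1)}}-1\Big)\\
&\ge\frac{(\sqrt i-\sqrt{i-1})^2}{\sqrt{i-1}}>\frac1{4i^{3/2}} .
\end{align*}
So $\Phi_j\ge\phi(i-1)>\Phi_i$ for all $j<i$.

If $i=\lceil\rho\rceil\le n-1$, then in the same way
\[
\phi(i+1)-\phi(i)\ge\frac{(\sqrt{i+1}-\sqrt i)^2}{\sqrt{i+1}}
>\frac1{4(i+1)^{3/2}} .
\]
In this case we also have
\[
\theta=\frac{\rho-1}n\le\frac{i-1}{i+1}\le\Big(\frac i{i+1}\Big)^2
\le\Big(\frac i{i+1}\Big)^{3/2}.
\]
So $\Phi_j\ge\phi(i+1)>\Phi_i$ for all $j>i$.
\end{proof}

\subsection{The home range}

We now relate these limiting states to the actual chase. For any state $s$,
let $\Lambda(s)$ be the sum of $w_i(s)$ over the infinite coordinates. If
there are $j$ of these, they contribute equally and
\[
\Lambda(s)=q_*j\Big(\frac{V(s)}{p_*+q_*V(s)}\Big)^2 .
\]
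Call $s$ \emph{ideal} if $j\in J$ and its finite coordinates are all zero.
Then $\Lambda(s)=\lambda$. If $j\ge1$ and some finite coordinate is positive,
then $V(s)\le v'_j<v_j$. As there are finitely many $j$, there is a constant
$\sigma\in(0,1)$ with $\Lambda(s)\le\sigma\lambda$ at every state that is not
ideal.

Since $p_*\le a_i\le1$, we have $x_i\ge p_*/n$ and
$w_i\ge\omega:=q_0p_*^2/n^2$. By Lemma \ref{mono}, each $\log w_i$ is
uniformly continuous. Given $\varepsilon>0$, we may therefore fix $K\ge1$ so
that
\[
e^{-\varepsilon}\le w_i(s)/w_i(\hat s)\le e^{\varepsilon}
\quad\text{for all $s$ and $i$},
\]
where $\hat s$ is $s$ with every coordinate $\ge K$ replaced by $\infty$.
Call $s$ \emph{good} if $\hat s$ is ideal, and \emph{bad} otherwise. A state
is bad whenever its number of positive coordinates is not in $J$. Note that
$\sigma$ does not depend on $\varepsilon$.

\begin{lemma}\label{count}
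For each $\varepsilon>0$ there is a constant $C$ such that the following hold
for the chain started at any finite state $s$, and all $L,B\ge0$.
\begin{enumerate}
\item The probability of making at least $L$ steps, with at least $B$ of the
first $L$ starting from bad states, is at most
$Ce^{2\varepsilon L}\lambda^L\sigma^B$.
\item If $s$ has at most $\max J$ positive coordinates, the probability of
making at least $L$ steps is at least $C^{-1}e^{-\varepsilon L}\lambda^L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a step \emph{early} if it increases a coordinate that is below $K$. A
path has at most $nK$ early steps. Their times and locations form its
\emph{pattern}, and paths of length $L$ have at most $(nL+1)^{nK}$ patterns.

The pattern determines $\hat s$ at every time, and hence which steps start
from bad states. Every step that is not early goes to one of the $j$ infinite
coordinates of the current $\hat s$. Each such choice has probability at most
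$e^\varepsilon\Lambda(\hat s)/j$. We bound the probability of an early step
by $1$. This gives one common upper bound for all paths with a given pattern.
If the pattern has at least $B$ steps from bad states, these bounds sum to at
most
\begin{equation}\label{pattern}
(\sigma\lambda)^{-nK}e^{\varepsilon L}\lambda^L\sigma^B .
\end{equation}
Summing over patterns proves part 1.

For part 2, choose a set $A$ of $\max J$ locations containing the positive
coordinates of $s$. Prescribe $K$ steps at each location of $A$, which has
probability at least $\omega^{nK}$. From then on, as long as the chain stays
in $A$, it makes another step in $A$ with probability at least
$e^{-\varepsilon}\lambda$.
\end{proof}

\begin{theorem}\label{range}
Suppose $p_*>0$, so that $J\subseteq\{\lfloor r\rfloor,\lceil r\rceil\}$,
where $r=\min\{n,\,1+np_*/(\bar p-p_*)\}$. Then
\begin{enumerate}
\item $Z_T=\lambda^{T+o(T)}$ as $T\to\infty$.
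\item There are constants $C',c>0$, depending on $n$ and $F$, such that
$\Pr_T(N_{T-L}>\max J)\le C'e^{-cL}$ for all $0\le L\le T$.
\item $\Pr_T(N_{\lceil\delta T\rceil}<\min J)\to0$ for every
$\delta\in(0,1)$.
\item If $J=\{j\}$, as happens whenever $r$ is an integer, then each of the
first $j$ locations visited receives a share of the first $T$ escapes that
tends to $1/j$ in probability under $\Pr_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Lemma \ref{count} with $s=0$, $B=0$ and $\varepsilon$
arbitrarily small.

For part 2, let $E_t$ be the event that $N_t=\max J<N_{t+1}$, where $t<T$. On
$E_t\cap\{\tau\ge T\}$, steps $t+2,\dots,T$ all start from bad states.
Condition on the state after $t$ escapes, which has $\max J$ positive
coordinates, and apply both parts of the lemma from that state. This gives
\[
{\Pr}_T(E_t)\le C^2\sigma^{-1}(e^{3\varepsilon}\sigma)^{T-t}.
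\]
Choose $\varepsilon$ with $e^{3\varepsilon}\sigma<1$ and sum over $t<T-L$.

For part 3, the lemma shows that under $\Pr_T$ the probability of at least
$\delta T$ steps from bad states among the first $T$ is at most
\begin{equation}\label{bad}
C^2(e^{3\varepsilon}\sigma^{\delta})^T .
\end{equation}
This tends to $0$ if $\varepsilon$ is small. The event in part 3 forces that
many such steps.

For part 4, fix $0<\delta<1/4$ and choose $\varepsilon<\delta^2/3$ so that
(\ref{bad}) tends to $0$. We need only consider patterns with fewer than
$\delta T$ steps from bad states. As $J=\{j\}$, all good states on such a
path have the same set $A$ of positive coordinates, namely the first $j$
locations visited. Let $G$ be the number of steps that start from good states
and are not early. For large $T$ we have $G\ge(1-\delta)T-nK\ge T/2$.

Given the pattern, these $G$ steps may be assigned freely to the locations of
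$A$. By the inequality of Hoeffding (1963), the proportion of assignments in
which some location's share differs from $1/j$ by more than $\delta$ is at
most $2ne^{-2\delta^2G}$. The bound (\ref{pattern}) was a sum of equal terms,
so for these assignments it improves by that factor. After summing over
patterns, their probability under $\Pr_T$ is
$O(e^{(3\varepsilon-\delta^2)T})$, which tends to $0$. On the remaining
paths, each location of $A$ has a share of all $T$ escapes within
$2\delta+nK/T$ of $1/j$.
\end{proof}

One might suspect that conditioning merely selects habitats with a few safe
locations. In fact the players' beliefs are enough to produce the home range.

\begin{corollary}\label{same}
Let the players use the optimal strategies for a prior with $p_*>0$, but
suppose that every location actually has the same capture probability $p<1$.
Then parts 2--4 of Theorem \ref{range} still hold, with the same set $J$ and
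with constants that may depend on $p$.
\end{corollary}

\begin{proof}
In (\ref{w}), the factor $q_{s_i}$ becomes $1-p$. The $w_i$ remain positive
and continuous, and $\Lambda$ is multiplied by the constant $(1-p)/q_*$. The
proofs of Lemma \ref{count} and Theorem \ref{range} apply with $\lambda$
multiplied by this constant.
\end{proof}

\subsection{An example with $n=36$}

Take $36$ locations and any prior with mean $1/2$. For the values of $p_*$
below, $r$ is an integer, so Theorem \ref{range} gives the size of the home
range exactly.
\begin{gather*}
\begin{array}{l|cccc}
p_* & .05 & .1 & .2 & .25\\ \hline
\theta & 1/9 & 1/4 & 2/3 & 1\\
\text{locations in the home range} & 5 & 10 & 25 & 36
\end{array}\\
\text{Table 1. Home ranges for $n=36$ and $\bar p=1/2$.}
\end{gather*}
For instance, the uniform prior on $[.1,.9]$ and the equiprobable prior on
$\{.1,.9\}$ both give ten locations, each with about a tenth of the escapes.
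For both, (\ref{Phi}) gives $.0375<\lambda<.0376$. A chase using the whole
habitat continues only at the rate $\lambda_{36}=.025$.

\subsection{An example with two locations}

Alpern and Lee take $n=2$ and two equiprobable escape probabilities $l<h$. If
$h<1$, then $\theta=2(1-h)/(h-l)$ and
\[
2+2\theta\le\Phi_1\le2+\tfrac94\theta,\qquad \Phi_2=(3+2\theta)/\sqrt2 .
\]
Thus $J=\{1\}$ if $\theta\le1/7$, and $J=\{2\}$ if $\theta\ge.21$. Their
example $l=1/3$, $h=2/3$ has $\theta=2$, so a long chase divides evenly
between the two locations. If we raise $h$ to $.96$, it stays at the location
of the first escape until its last few rounds.

\section{Game Where Locations May Be Arbitrarily Safe}

In this section $p_*=0$, so that $p_k\to0$. Exponential estimates are now too
crude, and we compare all chases directly with those that never change
location.

\subsection{The probability of moving}

Let $f(z)=z/(1+z)$. For $g\ge1$ consider the recursion
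\begin{equation}\label{ric}
y_k=f(gp_k+q_ky_{k+1}).
\end{equation}
This is a discrete Riccati equation, and we treat it by the standard
comparison method. A nonnegative sequence is a \emph{supersolution} if it
satisfies (\ref{ric}) with $\ge$. It is a \emph{subsolution} if it satisfies
(\ref{ric}) with $\le$ and tends to $0$.

\begin{lemma}\label{comp}
Equation (\ref{ric}) has a solution $y_k(g)\in(0,1)$ with the following
properties.
\begin{enumerate}
\item It is nondecreasing in $g$ and nonincreasing in $k$, and it tends to
$0$ as $k\to\infty$.
\item On any range $k\ge k_0$, it lies below every supersolution and above
every subsolution.
\item If $\kappa>1$ and $\gamma>\kappa^2$, then
$y_k(\gamma g)\ge\kappa y_k(g)$ for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Iterate (\ref{ric}) starting from the zero sequence. The iterates increase to
a solution in $(0,1)$. Each iterate has the stated monotonicity, because
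$gp+(1-p)y$ is nondecreasing in $g$, $p$ and $y$ when $y\le1\le g$. From
$y_k/(1-y_k)\le gp_k+y_k$ we obtain
\begin{equation}\label{sq}
y_k^2/(1-y_k)\le gp_k,
\end{equation}
which completes part 1.

The function $f$ is increasing with slope at most $1$. For a supersolution
$z$, the sequence $(y_k-z_k)^+$ is therefore nondecreasing. It tends to $0$,
so it vanishes. For a subsolution, use $(z_k-y_k)^+$.

For part 3, put $Y_k=y_k(\gamma g)$ and $z_k=Y_k/\kappa$. By (\ref{ric}) and
(\ref{sq}) for $\gamma g$,
\begin{align*}
\kappa\Big(\frac{z_k}{1-z_k}-gp_k-q_kz_{k+1}\Big)
&=(\gamma-\kappa)gp_k-\frac{(\kappa-1)Y_k^2}{(1-Y_k)(\kappa-Y_k)}\\
&\ge gp_k\Big(\gamma-\kappa-\frac{\gamma(\kappa-1)}{\kappa-Y_k}\Big).
\end{align*}
The last bracket tends to $(\gamma-\kappa^2)/\kappa>0$. So $z$ is a
supersolution for large $k$.
\end{proof}

Put $g_0=(n-1)/\bar p>1$, and from now on write $y_k=y_k(g_0)$. After $k$
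escapes, all at location $1$, a player moves with probability
$\mu_k=1-x_1(ke_1)$. The chase continues at location $1$ with probability
$W_k=q_k(1-\mu_k)^2$. For a general state, let $R(s)=\sum_iw_i(s)$ be the
probability that the chase continues anywhere.

\begin{lemma}\label{move}
We have $\mu_k\sim y_k$. Moreover, there is $c>0$ such that, for all large
$t$,
\[
R(s)\le W_te^{-cy_t}
\]
whenever $\sum_is_i=t$ and $s$ has at least two positive coordinates.
\end{lemma}

\begin{proof}
Let $g_i(s)=\sum_{j\ne i}1/p_{s_j}$ for $i=1,\dots,n$. This does not depend
on $s_i$. We claim that
\begin{equation}\label{odds}
y_{s_i}\big(g_i(s)\big)\le g_i(s)V(s)\le\frac{1-x_i(s)}{x_i(s)} .
\end{equation}
Since $a_j\ge p_{s_j}$, we have $1/V\le1/a_i+g_i$, that is,
$g_iV\ge f(g_ia_i)$. So $g_iV$, as a function of $s_i$, is a supersolution.
This gives the first inequality. Since $a_j\le p_{s_j}+V(s)$, we have for
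$j\ne i$
\begin{equation}\label{pair}
\frac{V(s)}{p_{s_j}}\le\frac{x_j}{1-x_j}\le\frac{x_j}{x_i},
\end{equation}
and summing over $j$ gives the second.

Multiplying (\ref{pair}) by the same inequality with $i$ and $j$ exchanged
gives $V(s)^2\le p_{s_i}p_{s_j}$. Hence $V(ke_1)\to0$. Fix $g\in[1,g_0)$. For
large $k$,
\[
\sum_{j\ge2}\frac1{a_j(ke_1)}\ge\frac{n-1}{\bar p+V(ke_1)}\ge g,
\]
so $gV(ke_1)$ is a subsolution for the parameter $g$. Therefore
\[
\mu_k\le g_0V(ke_1)\le(g_0/g)\,y_k(g)\le(g_0/g)\,y_k
\]
for large $k$. On the other hand, (\ref{odds}) gives
$y_k\le\mu_k/(1-\mu_k)$. Letting $g\uparrow g_0$ proves $\mu_k\sim y_k$.

Define $\gamma>1$ by $\gamma g_0=1/p_1+(n-2)/p_0$, and fix
$1<\kappa<\sqrt\gamma$. If $s$ has at least two positive coordinates, then
$g_i(s)\ge\gamma g_0$ for every $i$. As $s_i\le t$, inequality (\ref{odds})
and Lemma \ref{comp} show that for large $t$ every $x_i(s)$ is at most
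$\xi=1/(1+\kappa y_t)$. A probability vector whose entries are at most
$\xi$, where $\xi\ge1/2$, has sum of squares at most $\xi^2+(1-\xi)^2$. Thus,
uniformly in $s$,
\[
R(s)\le q_t\big(1-(2\kappa+o(1))y_t\big),\qquad\text{while}\qquad
W_t=q_t\big(1-(2+o(1))y_t\big).
\]
We may take $c=\kappa-1$.
\end{proof}

\subsection{Endless chases and chases at one location}

\begin{theorem}\label{single}
Suppose $p_*=0$. Then $\Pr(\tau=\infty)>0$ if and only if
\begin{equation}\label{endless}
F(\{0\})>0\qquad\text{and}\qquad\int_{(0,1]}\frac{dF(p)}p<\infty .
\end{equation}
If (\ref{endless}) holds, an endless chase almost surely has all but finitely
many of its escapes at one location. If (\ref{endless}) fails, then
$\Pr_T(N_T=1)\to1$ and $Z_T\sim n\prod_{t<T}W_t=e^{-o(T)}$.
\end{theorem}

\begin{proof}
We first show that
\[
(\ref{endless})\iff\sum_k kp_k<\infty\iff\sum_k y_k<\infty .
\]
We have $F(\{0\})=\lim m_k=\prod q_k$, which is positive exactly when
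$\sum p_k<\infty$. In that case $p_k$ is within a constant factor of
$m_k-m_{k+1}=E[P(1-P)^k]$. The first equivalence follows because
$\sum_k(k+1)p(1-p)^k=1/p$ for $p>0$.

If $\sum kp_k<\infty$, then $g_0\sum_{l\ge k}p_l$ is a summable
supersolution, so $\sum y_k<\infty$. Conversely, suppose $\sum y_k<\infty$.
The identity $y_k=(1-y_k)(g_0p_k+q_ky_{k+1})$ shows that $\sum p_k<\infty$,
so $\Pi=\prod_k(1-y_k)q_k>0$. Iterating the identity gives
$y_k\ge\Pi g_0\sum_{l\ge k}p_l$, and hence $\sum kp_k<\infty$.

Let $Q_T=n\prod_{t<T}W_t$. This is the probability that $\tau\ge T$ and
$N_T=1$. If (\ref{endless}) holds, then $\sum p_k$ and $\sum\mu_k$ both
converge, so $\Pr(\tau=\infty)\ge\lim Q_T>0$.

Suppose instead that (\ref{endless}) fails, so that $\sum y_k=\infty$. Then
$Q_T\to0$, and $Q_T=e^{-o(T)}$ because $W_t\to1$. Classify the chases with
$N_T>1$ by the number $k$ of escapes before the first change of location. The
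step making that change has probability at most $\mu_k^2$, and Lemma
\ref{move} bounds the later steps. The $W_t$ are bounded away from zero, so
the finitely many small $t$ cost only a constant factor. We obtain, for some
constant $C$,
\begin{equation}\label{ratio}
0\le\frac{Z_T}{Q_T}-1\le C\sum_{k=1}^{T-1}y_k^2\,e^{-cS_{k+1}},
\qquad S_k=\sum_{t=k}^{T-1}y_t .
\end{equation}
As $S_k-S_{k+1}=y_k\le1$, we have
$y_ke^{-cS_{k+1}}\le e^c\int_{S_{k+1}}^{S_k}e^{-cu}\,du$. For any fixed $M$,
the terms with $k\ge M$ therefore sum to at most $y_Me^c/c$. The terms with
$k<M$ tend to $0$ as $T\to\infty$, since $\sum y_t=\infty$. Letting
$M\to\infty$ shows that $Z_T/Q_T\to1$. Thus $\Pr_T(N_T=1)\to1$ and
$\Pr(\tau=\infty)=0$.

It remains to show that an endless chase settles. In each state choose a
\emph{leading} location $\ell$ maximizing $x_\ell(s)$, and put
$D(s)=1-x_\ell(s)$. Since $R(s)\le\sum_ix_i^2\le x_\ell$, the chase stops at
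$s$ with probability at least $D(s)$. It stops at most once, so the sum of
$D$ over all visited states has expectation at most $1$. An escape away from
the leading location has probability at most $D(s)$, so the expected number
of such escapes is also at most $1$.

Almost surely, then, an endless chase reaches a time after which
$x_\ell>2/3$ and every escape is at the leading location. For such a state
$s$ and $j\ne\ell$, Lemma \ref{mono} and (\ref{pair}) give
\[
x_j(s+e_\ell)\le V(s)/p_{s_j}\le x_j(s)/x_\ell(s)<1/2 .
\]
So the leading location never changes again.
\end{proof}

\begin{corollary}\label{tail}
Suppose $p_k\sim c_0k^{-\nu}$, where $c_0>0$ and $0<\nu\le2$. Then
\[
-\log Z_T\sim
\begin{cases}
\dfrac{4\sqrt{g_0c_0}}{2-\nu}\;T^{1-\nu/2}&\text{if }\nu<2,\\[2ex]
\big(\sqrt{1+4g_0c_0}-1\big)\log T&\text{if }\nu=2 .
\end{cases}
\]
\end{corollary}

\begin{proof}
For the trial sequence $z_k=Ak^{-\nu/2}$ with $A>0$,
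\[
\frac{z_k}{1-z_k}-q_kz_{k+1}=(z_k-z_{k+1})+\frac{z_k^2}{1-z_k}+p_kz_{k+1}
\sim\psi(A)\,k^{-\nu},
\]
where $\psi(A)=A^2$ if $\nu<2$ and $\psi(A)=A^2+A$ if $\nu=2$. Let $A_0>0$
solve $\psi(A_0)=g_0c_0$. For large $k$, the sequence $z$ is a supersolution
if $A>A_0$ and a subsolution if $A<A_0$. Hence $y_k\sim A_0k^{-\nu/2}$. In
particular $\sum y_k=\infty$ and $p_k=o(y_k)$. Theorem \ref{single} now gives
$-\log Z_T\sim2\sum_{t<T}y_t$, and the result follows by summation.
\end{proof}

\subsection{Illustrative examples}

For the beta prior with parameters $\alpha,\beta>0$ we have
$p_k=\alpha/(\alpha+\beta+k)$. A long chase is at one location, and
\[
-\log Z_T\sim4\sqrt{(n-1)(\alpha+\beta)T}.
\]

Next let each location be a perfect refuge ($P=0$) with probability
$\pi\in(0,1)$, and otherwise let $P$ be uniform on $[0,1]$. Then
$\bar p=(1-\pi)/2$ and $p_k\sim(1-\pi)/(\pi k^2)$, so
\[
Z_T=T^{\,1-\sqrt{1+8(n-1)/\pi}+o(1)} .
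\]
The chase almost surely ends, even if capture is in fact impossible
everywhere. The hider keeps enough doubt about his refuge to leave it
occasionally, and eventually the searcher loses him.

Finally, take the prior of Alpern and Lee with escape probabilities $h=1$ and
$0<l<1$. Now (\ref{endless}) holds. With positive probability the searcher
finds the hider in the same place in every round and never catches him.

\section{Summary}

Alpern and Lee found that one escape draws both players back to the same
location. We have followed this effect through a long chase, for
independent and identically distributed capture probabilities and one
inspection per round. When $p_*>0$ it produces a home range of
$1+np_*/(\bar p-p_*)$ locations, rounded up or down and capped at $n$. This
happens even if the locations are in fact identical. When $p_*=0$ a long
chase is at one location throughout, unless condition (\ref{endless}) holds.
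In that case the chase can be endless, and an endless chase eventually
settles at one location.

Two extensions remain open. The first is to give the searcher $k$ inspections
per round, as in Gal and Casas (2014). A formal repetition of the calculation
leading to (\ref{key}) suggests a home range of about
$\min\{n,k+\theta n\}$ when $p_*>0$, but we have not proved this. The second
is to let the locations have different priors or different search times. One
would then ask which locations make up the home range, as well as how many.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Alpern, S., Gal, S., Lee, V. and Casas, J. (2019). A stochastic game
model of searching predators and hiding prey. \emph{Journal of the Royal
Society Interface} 16, 20190087.
\item Alpern, S. and Lee, V. (2018). A normal form game model of search and
pursuit. arXiv preprint, November 2018.
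\item Davis, B. (1990). Reinforced random walk. \emph{Probability Theory and
Related Fields} 84, 203--229.
\item Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotics for the
Wiener sausage. \emph{Communications on Pure and Applied Mathematics} 28,
525--565.
\item Gal, S., Alpern, S. and Casas, J. (2015). Prey should hide more
randomly when a predator attacks more persistently. \emph{Journal of the
Royal Society Interface} 12, 20150861.
\item Gal, S. and Casas, J. (2014). Succession of hide-seek and
pursuit-evasion at heterogeneous locations. \emph{Journal of the Royal
Society Interface} 11, 20140062.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded
random variables. \emph{Journal of the American Statistical Association} 58,
13--30.
\item Rothschild, M. (1974). A two-armed bandit theory of market pricing.
\emph{Journal of Economic Theory} 9, 185--202.
\item Tarr\`es, P. (2011). Localization of reinforced random walks.
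arXiv:1103.5536.
\end{list}

\end{document}
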